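\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb,amsmath,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sm}{smin}
\allowdisplaybreaks

\title{Smoothness Saves Samples but Not Time\\ in Continuous-Time Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study whether smooth dynamics and costs remove the curse of dimensionality from global optimal control in continuous time. For analytic data, $\mathrm{polylog}(1/\e)$ samples determine the optimal value to accuracy~$\e$. We prove that, under the strong exponential time hypothesis, computing it nevertheless takes time $\e^{-d/2+O(1)}$ in state dimension~$d$, even for polynomial control-affine problems. We also give an algorithm that matches this exponent up to an additive constant, needs only two derivatives in the state, and returns an $\e$-optimal control. It rests on a subsampled Hamilton-Jacobi-Bellman inequality, certified by a kernel sum-of-squares, which is second-order accurate even when the value function has kinks.
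\end{abstract}

\maketitle

\section{Introduction}

Smoothness is the usual remedy for the curse of dimensionality. The minimum of a function of $p$ variables with $s$ bounded derivatives is determined to accuracy $\e$ by $O(\e^{-p/s})$ evaluations~\cite{Nov}. For non-degenerate minimizers, sums-of-squares (SoS) in a reproducing kernel Hilbert space come close to this rate, in time polynomial in the number of samples~\cite{RMB}.

Berthier, Carpentier, Rudi and Bach~\cite{BCRB} proposed to carry this approach over to the optimal control problem (OCP). They subsample the Hamilton-Jacobi-Bellman (HJB) inequality and model its slack by a kernel SoS. Their representation theorem requires a smooth value function, which smooth data do not guarantee, and they suggest adding noise to obtain one. They leave open the error caused by subsampling, and whether finitely many samples give a certified lower bound. Behind these questions lies a more basic one: do smooth dynamics and costs make an OCP cheap to solve globally?

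We show that they reduce the number of samples as much as one could hope, but that beyond two derivatives they do not reduce the rate at which the running-time exponent grows with the state dimension. With $d$ states and $p$ controls, the picture is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Data & Samples sufficient & Time necessary & Time sufficient\\ \hline
$C^s$, $s\geq 2$ & $\e^{-(d+p+1)/s}$ & $\e^{-(d-1)/2+o(1)}$ & $\e^{-d/2-p/s-9}$\\
analytic, $p\geq3$ & $\log^{d+p+1}(1/\e)$ & $\e^{-(d-3)/2+o(1)}$ & $\e^{-d/2-9}$
\end{tabular}
\end{center}

The sample bounds are elementary, and our contribution is the last two columns. The lower bounds assume the strong exponential time hypothesis. They apply to every deterministic algorithm, and thus to any choice of kernel, polynomial hierarchy or added viscosity. The upper bounds are unconditional. They require no convexity, controllability or regularity of optimal controls. To our knowledge, earlier guarantees at this level of generality cost at least $\e^{-d}$.

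The results are stated in Section~\ref{background}. In Section~\ref{moreau} we rewrite the HJB inequality in coordinates where the value function has no kinks. In Section~\ref{sub} we show that subsampling it is second-order accurate, and in Section~\ref{resolution} we solve the subsampled problem. The hard instances are built in Section~\ref{hard}.

\section{Background and Main Results}
\label{background}

\subsection{Smooth OCPs and their Cost}

Let $\cU=[-1,1]^p$. For dynamics $f$, running cost $L$ and terminal cost $M$, the value function is
\begin{equation}\tag{OCP}
V^*(t_0,x_0)=\inf_{u(\cdot)}\int_{t_0}^T L(t,x(t),u(t))\dd t+M(x(T)),\qquad \dot x=f(t,x,u),\quad x(t_0)=x_0,
\end{equation}
where controls are measurable and $\cU$-valued. We take $T=1$ and start from $(0,0)$. We assume $|f|\leq1$, so that trajectories stay in the unit ball. We consider two kinds of classes:
\begin{itemize}
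\item in $\cC^s$, the derivatives of $f,L,M$ of order at most $s$ are bounded by $1$ on $[0,1]\times[-2,2]^d\times\cU$;
\item in $\cC^\omega$, the functions $f,L,M$ are holomorphic and bounded by $1$ on the polydisc of radius $10$.
\end{itemize}
There are two tasks: to compute $V^*(0,0)$ within $\e$, and to output a piecewise constant control of cost at most $V^*(0,0)+\e$. Algorithms are deterministic and may evaluate the data with $O(\log(1/\e))$ bits of precision. The integers $d,p,s$ are fixed, and $\tO$ hides logarithmic factors.

\begin{proposition}\label{samples}
If computation is free, both tasks can be solved with $O(\e^{-(d+p+1)/s})$ evaluations on $\cC^s$, and with $O(\log^{d+p+1}(1/\e))$ evaluations on $\cC^\omega$. Computing the value on $\cC^s$ requires $\Omega(\e^{-(d+p)/s})$ evaluations.
\end{proposition}

\begin{proof}
Use a uniform grid of mesh $\e^{1/s}$ for $\cC^s$, and a tensor Chebyshev grid of degree $O(\log(1/\e))$ for $\cC^\omega$. By polynomial interpolation, two problems of the class with the same samples have data within $O(\e)$ of each other. By Gronwall's lemma, they give each control the same cost up to $O(\e)$.

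For the lower bound, let $M=0$ and $f=u_1g(t)$. Choose $g$ supported in $[0,1/2]$ so that a fixed cube is reachable at time $1/2$. Let $L$ be either zero or $-c\e\chi(t)\zeta(((x,u)-a)/\e^{1/s})$, where $\chi,\zeta$ are bumps and $\chi$ is supported in $[1/2,1]$. The two values differ by $\Omega(\e)$, and there are $\Omega(\e^{-(d+p)/s})$ centers $a$ with disjoint supports.
\end{proof}

\subsection{Main Results}

The strong exponential time hypothesis (SETH) states that for every $\gamma>0$ there is $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\gamma)n})$~\cite{IP}.

\begin{theorem}\label{lower}
Assume SETH and let $a,\gamma>0$. Consider the problems where $f$ is control-affine and $\nabla^2_uL\succcurlyeq\rho I$ for a given $\rho>0$. For each of the two tasks:
\begin{itemize}
\item If $d\geq4$ and $p\geq3$, no algorithm solves these problems in $\cC^\omega$ in time $O(\rho^{-a}\e^{-(d-3)/2+\gamma})$. This holds even if $f,L,M$ are explicit polynomials of degree $O(\log(1/\e)/\log\log(1/\e))$.
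\item If $d\geq2$, $p\geq1$ and $s\geq2$, no algorithm solves them in $\cC^s$ in time $O(\rho^{-a}\e^{-(d-1)/2+\gamma})$.
\end{itemize}
\end{theorem}

These problems satisfy the hypotheses that \cite[Theorem~1]{BCRB} places on $f$ and $L$. Its remaining hypothesis concerns the smoothness of $V^*$. Thus an assumption beyond smoothness of the data is indispensable for a running-time exponent independent of $d$.

\begin{theorem}\label{upper}
Both tasks can be solved in time $O(\e^{-d/2-p/s-9})$ on $\cC^s$ for $s\geq2$, and in time $O(\e^{-d/2-9})$ on $\cC^\omega$.
\end{theorem}

The exponent is optimal up to an absolute additive constant on $\cC^2$, unconditionally, by Proposition~\ref{samples}. Under SETH the same holds on $\cC^s$ for $s\geq p$, and on $\cC^\omega$ for $p\geq3$.

\subsection{Relation to Earlier Bounds}

Monotone schemes for HJB converge with order $1/2$ in general~\cite{CL}, and recent analyses of semi-Lagrangian schemes reach order one under additional assumptions~\cite{FN,AM}. Even order one leads to $\e^{-d}$ grid points. The subsolution formulation used in~\cite{BCRB} comes with a polynomial hierarchy~\cite{LHPT}, whose rates are studied in~\cite{STL}.

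Max-plus methods~\cite{FM,AGL} are the closest to our upper bound. They represent a semiconcave function by paraboloids, of which $\Theta(\e^{-d/2})$ are needed for accuracy $\e$~\cite{GMQ}. However, the projection error is paid at every time step. With $1/\e$ steps, each projection must be accurate to $\e^2$, and the count returns to $\e^{-d}$, however fast each step is performed. This accumulation is the main difficulty of continuous time. It is avoided in~\cite{AGL2} by assuming a value function without kinks and an essentially exact solver over a fixed short horizon. We avoid it by optimizing over all time steps at once.

The lower bounds of~\cite{CT} count evaluations of Lipschitz data. By Proposition~\ref{samples}, no argument of that kind can prove Theorem~\ref{lower}. The idea of deducing accuracy lower bounds in control from the hardness of a discrete problem appears in~\cite{PT}. Our source of hardness is the theorem of~\cite{ABHS} on Subset Sum.

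\section{Subsolutions in Moreau Coordinates}
\label{moreau}

\subsection{Regular Problems}

We call a problem \emph{regular}, with constant $B$, if:
\begin{itemize}
\item $T\leq1$, the control set is a compact metric space, and the data are continuous and defined for all $x\in\Rr^d$;
\item $|f|\leq1$ and $|L|,|M|\leq B$;
\item $f,L,M$ are $B$-Lipschitz in $(t,x)$, and their gradients in $x$ are $B$-Lipschitz in $x$.
\end{itemize}
Until Section~\ref{end}, we also assume an oracle that returns the minimized Hamiltonian
$$h(t,x,P):=\min_u\ L(t,x,u)+P^\top f(t,x,u),$$
and a control attaining it, both up to an error that is any fixed power of the target accuracy. Constants $c,C>0$ depend only on $d$ and $B$, and may change from line to line. A function $V$ is $a$-semiconcave if $V-a|\cdot|^2/2$ is concave.

We make two normalizations. Fix a smooth $\zeta:\Rr^d\to[0,1]$, equal to $1$ for $|x|\leq1$ and to $0$ for $|x|\geq2$. First, multiply the data by $\zeta(x)$ and extend them $2\pi$-periodically. This does not affect trajectories from the origin.

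Second, note that the flow of any control has bounded and Lipschitz derivative in the initial state. Suppose that the constants of $L$ are at most $a$, and that a terminal cost is periodic and $a$-semiconcave, hence $Ca$-Lipschitz. Then the cost of each control is $Ca$-semiconcave, and so is the value function. We may therefore fix a small $c_0\leq1/(2\pi^2d)$, and multiply $L$ and $M$ by a small constant, so that:
\begin{itemize}
\item[(N1)] each $V^*(t,\cdot)$ is $c_0$-semiconcave, and so has oscillation at most $c_0\pi^2d/2\leq1/4$;
\item[(N2)] any periodic $3c_0$-semiconcave cost, imposed at any terminal time, gives $\frac12$-semiconcave value functions.
\end{itemize}

\subsection{The Change of Coordinates}

For continuous periodic functions, define the Moreau envelopes
$$V^\sharp(q):=\max_x\ V(x)-\tfrac12|x-q|^2,\qquad W^\flat(x):=\min_q\ W(q)+\tfrac12|x-q|^2 .$$
They are a classical tool for Hamilton-Jacobi equations~\cite{LL,FM,Ber}. Let $\cW$ be the set of periodic functions with $1$-Lipschitz gradient. We use the following standard consequences of Legendre duality:
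\begin{itemize}
\item both maps preserve order and commute with adding constants, and $(W^\flat)^\sharp\leq W$;
\item $(W^\flat)^\sharp=W$ for $W\in\cW$, and $\flat$ preserves $a$-semiconcavity;
\item if $V$ is $a$-semiconcave with $a\leq1/2$, then $V^\sharp$ belongs to $\cW$, is $2a$-semiconcave, and $(V^\sharp)^\flat=V$.
\end{itemize}
So $V^\sharp$ encodes $V$ exactly and has no kinks. The point $q$ corresponds to the costate $P=\nabla V^\sharp(q)$ and to the state $q+P$.

\subsection{The Inequality in Discrete Time}

Let $r$ be a large even integer, $\delta:=1/r$ and $\tau:=\delta^2$. To recover controls later, we allow a perturbation $\psi$ at one time $t_*\in[0,T]$. It is a periodic function with $|\psi|\leq1$ and $c_0$-Lipschitz gradient. To compute the value, one takes $\psi=0$. We assume that $T$ and $t_*$ are multiples of $\tau$.

We order $K=T/\tau+2$ steps chronologically. Step $k\in\{0,\dots,K-1\}$ has a length $\tau_k$ and a Hamiltonian $H_k$:
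\begin{itemize}
\item a \emph{dynamic} step covers $[t_k,t_k+\tau]$, with $\tau_k=\tau$ and $H_k(q,P)=h(t_k,q+P,P)$;
\item one \emph{static} step is inserted at time $t_*$, with $\tau_k=1$ and $H_k(q,P)=\psi(q)$;
\item the last step is also static, with $\tau_k=1$ and $H_k(q,P)=M^\sharp(q)$.
\end{itemize}
For $W=(W_0,\dots,W_{K-1})$, with the convention $W_K=0$, the residual is
$$R_k[W](q):=\frac{W_{k+1}(q)-W_k(q)}{\tau_k}+H_k(q,\nabla W_{k+1}(q)).$$
Put $T_k:=\sum_{j\geq k}\tau_j\leq3$. Subtracting $aT_k$ from each $W_k$ raises every residual by $a$.

Let $\Bb$ be the closed ball of radius $2\pi\sqrt d+1$. Its interior contains the gradients of all periodic functions with $2$-Lipschitz gradient. On $\Rr^d\times\Bb$, each $H_k$ is bounded by $C$, $C$-Lipschitz and jointly $C$-semiconcave, because it is a minimum of functions that are uniformly bounded in $C^{1,1}$.

Let $S_k$ be the exact dynamic programming operator of a dynamic step. Set $V_{K-1}=M$. Going backwards, set $V_k=S_kV_{k+1}$ at dynamic steps and $V_k=(V_{k+1}^\sharp+\psi)^\flat$ at the inserted step. The latter is $3c_0$-semiconcave by (N1), so all $V_k$ are $\frac12$-semiconcave by (N2). Define
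$$W_k^*:=V_k^\sharp\in\cW,\qquad v=v(\psi):=V_0(0)=\min_q\ W_0^*(q)+\tfrac12|q|^2 .$$
Then $v(0)=V^*(0,0)$. At dynamic steps $|V_{k+1}-V_k|\leq C\tau$, and hence $|W^*_{k+1}-W^*_k|\leq C\tau$.

The next lemma says that $W^*$ is the maximal subsolution in $\cW$, up to $O(\tau)$.

\begin{lemma}\label{maximal}
We have $R_k[W^*]\geq-C\tau$ everywhere. Conversely, let $\sigma\geq0$, and suppose that $W_k\in\cW$ and $R_k[W]\geq-\sigma$ everywhere for all $k$. Then $W_k\leq W_k^*+C(\sigma+\tau)$ for all $k$.
\end{lemma}

\begin{proof}
At static steps, $R_k[W^*]\geq0$ because $(W^\flat)^\sharp\leq W$. At a dynamic step, fix $q$ and let $P=\nabla W^*_{k+1}(q)$ and $\bar x=q+P$. Testing the minimum in $V_{k+1}=(W_{k+1}^*)^\flat$ at $q+\xi/2$ gives
$$V_{k+1}(\bar x+\xi)\leq W^*_{k+1}(q)+\tfrac12|P|^2+P^\top\xi+\tfrac14|\xi|^2\qquad\text{for all }\xi .$$
Apply the constant control $u$ that attains $h(t_k,\bar x,P)$, starting from $\bar x+\xi$. The displacement has norm at most $\tau$, and equals $\tau f(t_k,\bar x,u)+O(\tau|\xi|+\tau^2)$. The running cost is $\tau L(t_k,\bar x,u)+O(\tau|\xi|+\tau^2)$. Therefore
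$$V_k(\bar x+\xi)-\tfrac12|P+\xi|^2\leq W^*_{k+1}(q)+\tau H_k(q,P)-\tfrac14|\xi|^2+C\tau|\xi|+C\tau^2 .$$
Maximizing over $\xi$ gives $W^*_k(q)\leq W^*_{k+1}(q)+\tau H_k(q,P)+C\tau^2$, as claimed.

For the converse, take any trajectory from $x$ to $y$ over a dynamic step. Let $q$ attain $W_{k+1}^\flat(y)$, so that $P:=\nabla W_{k+1}(q)=y-q$. Then
\begin{align*}
W_k^\flat(x)&\leq W_k(q)+\tfrac12|P-(y-x)|^2\\
&\leq W_{k+1}^\flat(y)+\tau h(t_k,y,P)-P^\top(y-x)+\tau\sigma+\tau^2\\
&\leq W_{k+1}^\flat(y)+\int_{t_k}^{t_k+\tau}L\dd t+\tau\sigma+C\tau^2 .
\end{align*}
The last line uses $h(t_k,y,P)\leq L+P^\top f+C\tau$ along the trajectory. Thus $W_{k+1}\leq W_{k+1}^*+a$ implies $W_k^\flat\leq V_k+a+\tau_k(\sigma+C\tau)$. At static steps this implication follows from the definitions. Applying $\sharp$ and using $W_k\in\cW$, we get $W_k\leq W_k^*+a+\tau_k(\sigma+C\tau)$. Backward induction concludes.
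\end{proof}

\section{Second-Order Subsampling}
\label{sub}

\subsection{A Sum-of-Squares Kernel}

Let $\cT_r$ be the space of real trigonometric polynomials of degree at most $r$ in each variable. Let $Z\subset[-\pi,\pi)^d$ be the uniform grid with $8dr$ points per axis. By Bernstein's inequality, $g\in\cT_r$ changes by at most $(\pi/8)\|g\|_\infty$ between any point and the nearest point of $Z+2\pi\Zz^d$. Hence
\begin{equation}\label{norming}
\|g\|_\infty\leq2\max_Z|g| .
\end{equation}
We use the Fej\'er-Korovkin kernel, which also underlies the $O(r^{-2})$ rates of static SoS hierarchies~\cite{LS,BR}:
$$\kappa:=\varphi^2,\qquad \varphi(y)\propto\prod_{i=1}^d\sum_{|j|\leq r/2}\cos\Big(\frac{\pi j}{r+2}\Big)e^{\mathrm{i}jy_i}.$$
It is normalized to have mean one on the torus. The mean of $\kappa(y)\cos y_i$ is then $\cos(\pi/(r+2))$.

For $q\in\Rr^d$, consider two measures on $q+[-\pi,\pi)^d$. The first has density $\kappa(q-z)/(2\pi)^d$, and defines the convolution $\kappa*g(q)$. The second gives mass $\kappa(q-z)/|Z|$ to the points $z$ of $Z+2\pi\Zz^d$. The grid integrates $\cT_{2r}$ exactly, so the two measures agree on $\cT_r$. In particular they agree on $1$, $\sin(z_i-q_i)$ and $\cos(z_i-q_i)$. On $[-\pi,\pi]$ we have $y^2\leq\frac{\pi^2}2(1-\cos y)$ and $|y-\sin y|\leq y^2$. So both are probability measures $\nu$ satisfying
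\begin{equation}\label{moments}
\Big|\int(z-q)\dd\nu(z)\Big|+\int|z-q|^2\dd\nu(z)\leq C\delta^2 .
\end{equation}
It follows that $|\kappa*g-g|\leq C\delta^2$ for periodic $g$ with $2$-Lipschitz gradient.

\begin{lemma}\label{jensen}
If all $W_k$ are periodic with $2$-Lipschitz gradient, then $R_k[\kappa*W]\geq\kappa*R_k[W]-C\delta^2$. If they also belong to $\cT_r$, then
\begin{equation}\label{sos}
\forall q,\qquad R_k[\kappa*W](q)+C\delta^2\ \geq\ \frac1{|Z|}\sum_{z\in Z}R_k[W](z)\,\varphi(q-z)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ be the first measure for the first claim, and the second measure for the second. In both cases $\int W_j\dd\nu=\kappa*W_j(q)$ and $\bar P:=\int\nabla W_{k+1}\dd\nu=\nabla(\kappa*W_{k+1})(q)$. Moreover,
$$\int|\nabla W_{k+1}-\bar P|^2\dd\nu\leq\int|\nabla W_{k+1}(z)-\nabla W_{k+1}(q)|^2\dd\nu(z)\leq C\delta^2 .$$
Write the semiconcavity inequality of $H_k$ at $(q,\bar P)$, with a supergradient of norm at most $C$, and integrate it. By~\eqref{moments}, we obtain $\int H_k(z,\nabla W_{k+1}(z))\dd\nu(z)\leq H_k(q,\bar P)+C\delta^2$. The other terms of the residual are linear.
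\end{proof}

When the sampled residuals are non-negative, the right side of~\eqref{sos} is a kernel SoS in the sense of~\cite{BCRB}, for the positive definite kernel $\varphi(q-z)$. It extends the inequality from the samples to the whole space.

\subsection{The Subsampled Problem}

Consider the finite-dimensional problem
\begin{equation}\label{Pr}\tag{P$_r$}
\begin{gathered}
\sup_{W_0,\dots,W_{K-1}\in\cT_r}\ \Gamma(W):=\min_{z\in Z}\ W_0(z)+\tfrac12|z|^2\\
\text{such that}\quad\forall k,\ \forall z\in Z,\qquad R_k[W](z)\geq0,\qquad -I\preccurlyeq\nabla^2W_k(z)\preccurlyeq I .
\end{gathered}
\end{equation}

\begin{theorem}\label{order2}
For every normalized regular problem:
\begin{itemize}
\item Every feasible $W$ satisfies $W_k\leq W_k^*+C\delta^2$ everywhere, and certifies the lower bound $v\geq\Gamma(W)-C\delta^2$.
\item There is a feasible $\bar W$ with $|\bar W_k-W^*_k|\leq C\delta^2$ and $\|\nabla^2\bar W_k\|\leq1-\delta^2$ everywhere.
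\end{itemize}
In particular, the value of~\eqref{Pr} is within $C/r^2$ of $v$.
\end{theorem}

\begin{proof}
Let $W$ be feasible. By~\eqref{norming}, each $\nabla W_k$ is $2$-Lipschitz. The Hessian of $\kappa*W_k$ is an average of the sampled Hessians, so $\kappa*W_k\in\cW$. By~\eqref{sos} and Lemma~\ref{maximal}, $\kappa*W_k\leq W_k^*+C\delta^2$. The same bound follows for $W_k$. The function $W_0^*+\frac12|\cdot|^2$ has $2$-Lipschitz gradient, so it is at most $v+C\delta^2$ at some point of $Z+2\pi\Zz^d$. Reducing this point modulo $2\pi$ does not increase its norm. Hence $\Gamma(W)\leq v+C\delta^2$.

Next, Lemmas~\ref{maximal} and~\ref{jensen} give $R_k[\kappa*W^*]\geq-C\delta^2$. As $H_k$ is bounded and Lipschitz,
$$R_k[(1-\delta^2)\kappa*W^*]=(1-\delta^2)R_k[\kappa*W^*]+O(\delta^2).$$
So $\bar W_k:=(1-\delta^2)\kappa*W^*_k-C\delta^2T_k$ has the stated properties for $C$ large enough, and $\Gamma(\bar W)\geq v-C\delta^2$.
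\end{proof}

\section{Numerical Resolution}
\label{resolution}

Problem~\eqref{Pr} has size $O(r^{d+2})$. It is not convex, since $H_k$ is only semiconcave in $P$. We show that every feasible point far from optimal has a good ascent direction. We then obtain a method whose iteration count is a power of $r$ independent of $d$, up to logarithms.

\subsection{Ascent Directions}

We first regularize the Hamiltonian:
$$\hat H_k(q,P):=\max_{P'\in\Bb}\ H_k(q,P')-\frac{|P'-P|^2}{2\delta^2}-C_1\delta^2 .$$
Since $H_k$ is Lipschitz, we can choose $C_1$ so that $H_k-C_1\delta^2\leq\hat H_k\leq H_k$ for $P\in\Bb$. For large $r$ the maximization is strongly concave. For $P\in\Bb$, let $P'$ be its solution and $b:=(P'-P)/\delta^2$. Then $|b|\leq C$, and $b=0$ at static steps. We have
\begin{align}
\hat H_k(q,P+\xi)&\geq\hat H_k(q,P)+b^\top\xi-|\xi|^2/(2\delta^2)&&\text{for all }\xi,\label{below}\\
H_k(q,P+\xi)&\leq\hat H_k(q,P)+b^\top\xi+C|\xi|^2+C\delta^2&&\text{if }P+\xi\in\Bb .\label{above}
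\end{align}
Inequality~\eqref{below} follows by keeping $P'$ fixed. For~\eqref{above}, consider the concave function $y\mapsto H_k(q,y)-b^\top y-C|y-P'|^2$ on $\Bb$. By optimality of $P'$, its feasible directional derivatives at $P'$ are non-positive. So $P'$ maximizes it, and~\eqref{above} follows from $|P'-P|\leq C\delta^2$.

Let $\hat R_k$ be the residual built with $\hat H_k$. Given $W$, let $b_k(z)$ be the vector $b$ at $(z,\nabla W_{k+1}(z))$. The linearization of $\hat R_k$ in a direction $D$, with $D_K=0$, is
$$\cL_kD:=(D_{k+1}-D_k)/\tau_k+b_k^\top\nabla D_{k+1}.$$
Our initial point is $W^0_k:=-CT_k$, with $C$ such that $\hat R_k[W^0]\geq1$. Fix a constant $C_2$ such that $\Gamma(W^0)+C_2\geq2$.

\begin{lemma}\label{direction}
Let $W\in\cT_r^K$ satisfy $\Gamma(W)\geq-C_2$, and suppose that $\hat R_k[W]\geq0$ and $\|\nabla^2W_k\|\leq1$ on $Z$. Then there are $\alpha\in[c,1]$ and $D\in\cT_r^K$ such that, on $Z$,
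$$|D_k|\leq C,\qquad\hat R_k[W]+\cL_kD\geq\delta^2,\qquad\|\nabla^2(W_k+D_k)\|\leq1-c\delta^2,$$
and $\Gamma(W+D)\geq(1-\alpha)\Gamma(W)+\alpha v-C\delta^2$.
\end{lemma}

\begin{proof}
The point $W$ is feasible for~\eqref{Pr}. By Theorem~\ref{order2}, the function $w_k:=\bar W_k-W_k+C\delta^2$ is non-negative everywhere, for $C$ large enough. Set $w_K:=0$. A non-negative function on $\Rr^d$ with $3$-Lipschitz gradient satisfies
\begin{equation}\label{glaeser}
|\nabla w_k|^2\leq6w_k .
\end{equation}
This inequality lets us absorb the non-convexity in a weight that is exponential in time.

From now on we work on $Z$. Feasibility gives $W_{k+1}\geq W_k-C\tau_k$. With $\Gamma(W)\geq-C_2$, this shows $w_k\leq C$. At dynamic steps it also shows $w_{k+1}\leq w_k+C\delta^2$, because $|\bar W_{k+1}-\bar W_k|\leq C\delta^2$. So by~\eqref{above} and~\eqref{glaeser}, at dynamic steps,
$$\cL_kw\ \geq\ R_k[\bar W]-\hat R_k[W]-C|\nabla w_{k+1}|^2-C\delta^2\ \geq\ -\hat R_k[W]-C_3w_k-C\delta^2,$$
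for a constant $C_3$. At static steps, $\cL_kw\geq-\hat R_k[W]-C\delta^2$ directly.

Let $\alpha_K=1$. Let $\alpha_k=(1-C_3\tau)\alpha_{k+1}$ at dynamic steps, and $\alpha_k=\alpha_{k+1}$ at static steps. Then $\alpha_k\in[c,1]$. Put $\tilde w_k:=\alpha_kw_k$. We have $\cL_k\tilde w=\alpha_{k+1}(\cL_kw+C_3w_k)$ at dynamic steps, and $\cL_k\tilde w=\alpha_{k+1}\cL_kw$ at static steps. In both cases,
$$\hat R_k[W]+\cL_k\tilde w\geq(1-\alpha_{k+1})\hat R_k[W]-C\delta^2\geq-C\delta^2 .$$
Take $D_k:=\tilde w_k-(C+1)\delta^2T_k$ and $\alpha:=\alpha_0$. Up to an additive constant of size $O(\delta^2)$, the function $W_k+D_k$ equals $(1-\alpha_k)W_k+\alpha_k\bar W_k$. This gives the remaining claims.
\end{proof}

\subsection{Steepest Ascent in the Maximum Norm}

We apply $\ell^\infty$ steepest ascent to a soft minimum, a technique borrowed from fast maximum flow algorithms~\cite{She,KLOS}.

\begin{proposition}\label{solver}
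One can compute $v(\psi)$ within $C/r^2$ using $\tO(r^{d+14})$ operations and oracle calls.
\end{proposition}

\begin{proof}
\emph{The potential.} The variable is $\theta\in(\Rr^Z)^K$, and $W_k$ is the orthogonal projection of $\theta_k$ onto $\cT_r$. The usual bound on the Dirichlet kernel gives $\|W_k\|_\infty\leq C\log^d(r)\|\theta\|_\infty$. Let $G(\theta)$ be the block-diagonal symmetric matrix with blocks
$$W_0(z)+\tfrac12|z|^2+C_2,\qquad C_4r^2\hat R_k[W](z),\qquad C_4r^2\big(I\pm\nabla^2W_k(z)\big),$$
for all $k$ and $z\in Z$, where $C_4$ is a large constant. If $\lambda_{\min}(G)\geq0$, then $W$ satisfies the hypotheses of Lemma~\ref{direction}. With $\bar v:=v+C_2$, Theorem~\ref{order2} then gives
\begin{equation}\label{weak}
\lambda_{\min}(G)\leq\Gamma(W)+C_2\leq\bar v+C\delta^2 .
\end{equation}
Let $\sm(G):=-\beta^{-1}\log\Tr e^{-\beta G}$, with $\beta:=r^2\log(\dim G)$. This function is concave and monotone, and $\sm(G+aI)=\sm(G)+a$. It satisfies~\cite{Nes}
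$$\lambda_{\min}-\delta^2\leq\sm\leq\lambda_{\min},\qquad\sm(G+E)\geq\sm(G)+\langle\nabla\sm(G),E\rangle-\beta\|E\|^2,$$
where $\|\cdot\|$ is the operator norm. Set $\Phi(\theta):=\sm(G(\theta))$. At $W^0$ we have $\lambda_{\min}(G)\geq2$. Hence $\Phi\geq1$ there, and $\bar v\geq2-C\delta^2$.

\emph{One step.} Suppose $\Phi(\theta)\geq0$. Let $\xi\mapsto G'\xi$ be the linearization of $G$ at $\theta$, defined with the operators $\cL_k$. Define $g$ by $g^\top\xi=\langle\nabla\sm(G),G'\xi\rangle$. Take $D$ from Lemma~\ref{direction}, identified with its samples. For $C_4$ large, the constraint blocks of $G+G'D$ are at least $\bar v+1$. Together with~\eqref{weak}, this gives
$$\lambda_{\min}(G+G'D)\geq(1-\alpha)\Phi(\theta)+\alpha\bar v-C\delta^2 .$$
By concavity of $\sm$, we get $g^\top D\geq\alpha(\bar v-\Phi(\theta))-C\delta^2$. Since $|D_k|\leq C$ on $Z$,
\begin{equation}\label{domination}
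\|g\|_1\geq c\,(\bar v-\Phi(\theta))-C\delta^2 .
\end{equation}
Bernstein's inequality and $1/\tau=r^2$ give $\|G'\xi\|\leq\tO(r^4)\|\xi\|_\infty$. Inequality~\eqref{below} gives $G(\theta+\xi)\succcurlyeq G+G'\xi-\tO(r^6)\|\xi\|_\infty^2I$. Hence
$$\Phi(\theta+\xi)\geq\Phi(\theta)+g^\top\xi-\Lambda\|\xi\|_\infty^2,\qquad\text{with }\Lambda=\tO(r^{10}).$$
Compute $\tilde g$ with $\|\tilde g-g\|_1\leq\delta^2$. Let $\theta^+:=\theta+\eta\,\mathrm{sign}(\tilde g)$, with $\eta:=\delta^2/\Lambda$. By~\eqref{domination},
$$\Phi(\theta^+)\geq(1-c\eta)\Phi(\theta)+c\eta\,(\bar v-C\delta^2).$$

\emph{Iteration.} The last inequality keeps $\Phi$ non-negative along the iterates. After $O(\eta^{-1}\log r)=\tO(r^{12})$ steps it yields $\Phi\geq\bar v-C\delta^2$. By~\eqref{weak}, we then have $|\Gamma(W)-v|\leq C\delta^2$.

A step needs $O(K)$ fast Fourier transforms on $Z$, and $O(K|Z|)$ exponentials of matrices of fixed size. It also needs $O(K|Z|)$ strongly concave maximizations in dimension $d$, to evaluate $\hat H_k$, $b_k$ and $M^\sharp$. A precision $r^{-O(1)}$ suffices throughout. The ellipsoid method reaches it with $\tO(1)$ function values and operations per maximization~\cite[Chapter~4]{GLS}. So a step costs $\tO(r^{d+2})$.
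\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
\label{end}

With $\psi=0$ and $r\asymp\e^{-1/2}$, Proposition~\ref{solver} gives the value of a regular problem at cost $\tO(\e^{-d/2-7})$. Choosing controls greedily from such values could lose $\e$ at each time step. The next result, proved in the appendix, avoids this loss.

\begin{proposition}\label{control}
For a regular problem with $T=1$, a piecewise constant $\e$-optimal control can be computed using $O(\e^{-d/2-17/2})$ operations and oracle calls.
\end{proposition}

It remains to implement the oracle on $\cC^s$. Cut $\cU$ into $O(\e^{-p/s})$ cubes of side at most $\e^{1/s}$. On each cube, replace $f$ and $L$ by their tensor interpolants in $u$ of degree $s-1$. Divide $f$ by $1+O(\e)$ to keep $|f|\leq1$, and multiply the data by $\zeta(x)$.

The interpolants are combinations, with bounded coefficients, of finitely many functions $f(\cdot,\cdot,u_i)$ or $L(\cdot,\cdot,u_i)$. So the new problem is regular, with the disjoint union of the cubes as control set, and with a constant independent of $\e$. The cost of every control changes by $O(\e)$.

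An oracle call minimizes $O(\e^{-p/s})$ polynomials of fixed degree on cubes of fixed dimension. Each minimization takes time polynomial in the number of bits~\cite{Ren}. The total time is $\tO(\e^{-d/2-p/s-17/2})$. On $\cC^\omega$, we use Cauchy's estimates and take $s=4p$.\qed

\section{Hard Polynomial Problems}
\label{hard}

We now prove Theorem~\ref{lower}. In Subset Sum, one is given a target $A$ and positive integers $a_1,\dots,a_n\leq A$, and asks whether some subset sums to $A$. We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay~\cite{ABHS}: \emph{under SETH, for every $\gamma>0$ there is $\gamma'>0$ such that Subset Sum cannot be solved in time $O(A^{1-\gamma}2^{\gamma'n})$.}

Let $N:=n+\lceil\log_2A\rceil$, which we may assume large. Let $m:=d-3$ for the first claim of the theorem, and $m:=d-1$ for the second.

\subsection{A Variational Problem}

Put $Q:=\lceil(A+1)^{1/m}\rceil$, and let $\mathbf a_j\in\{0,\dots,Q-1\}^m$ be the vector of digits of $a_j$ in base $Q$. Enumerate the at most $(n+1)^{m-1}$ sequences of carries of the addition, and encode a subset by signs. The instance is then positive if and only if one of the resulting equations
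\begin{equation}\label{vector}
\sum_{j=1}^nb_j\mathbf a_j=Y,\qquad b\in\{-1,1\}^n,
\end{equation}
has a solution. Here $Y\in\Zz^m$ and $|Y|\leq CnQ$. We fix one such equation.

Fix $1$-periodic functions $\chi\geq0$ and $0\leq\phi\leq1$ with the following properties. Modulo $1$, $\chi$ is supported in $[2/5,3/5]$ and has integral one. The function $\phi$ vanishes on that interval, and equals $1$ on $[-1/5,1/5]$. Building them from $\exp(-1/t^4)$, we may assume that they are computable in polynomial time, and that their $k$-th derivatives are bounded by $C^{k+1}(k!)^{5/4}$. For $t\in[\frac{j-1}n,\frac jn]$, set
$$\lambda(t):=-N^2n\,\phi'(nt),\qquad\mu(t):=n\chi(nt),\qquad g(t):=\mu(t)\,\mathbf a_j/Q .$$
For Lipschitz $y:[0,1]\to\Rr$, define
$$J(y):=\int_0^1\Big[(\dot y-\lambda y)^2+\mu^2(y^2-1)^2\Big]\dd t+\Big|\int_0^1gy\dd t-Y/Q\Big|^2 .$$
The drift $\lambda y$ repeatedly contracts $y$ almost to zero, where its sign can be changed at negligible cost, and then expands it again.

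\begin{lemma}\label{gap}
If $J(y)^{1/2}\leq1/(4nmQ)$, then the signs of $y((j-\frac12)/n)$ solve~\eqref{vector}. Conversely, if~\eqref{vector} has a solution, there is $y$ with $y(0)=0$, $|y|\leq1$, $|\dot y|\leq N^4$ and $J(y)^{1/2}\leq10ne^{-N^2}$.
\end{lemma}

\begin{proof}
Let $\sigma:=J(y)^{1/2}$ and $I_j:=[(j-\frac35)/n,(j-\frac25)/n]$. On $I_j$ we have $\lambda=0$, so $y$ oscillates by at most $\sigma$. Also $\int_{I_j}\mu=1$, and $\int_{I_j}\mu|y^2-1|\leq\sigma$ by Cauchy-Schwarz. Thus $|y^2-1|\leq\sigma$ at some point of $I_j$. It follows that $|y-b_j|\leq2\sigma<1$ on $I_j$, for some sign $b_j$. Therefore
$$\Big|\sum_jb_j\mathbf a_j-Y\Big|\leq Q\sigma(1+2n\sqrt m)<1,$$
and this integer vector vanishes.

Conversely, take $y(t)=z(t)e^{-N^2\phi(nt)}$. Here $z$ moves linearly from $b_{j-1}$ to $b_j$ during the first fifth of the $j$-th interval, with $b_0=0$, and is constant otherwise. Then $y=b_j$ on $I_j$, so the last two terms of $J$ vanish. Moreover $|\dot y-\lambda y|=|\dot z|e^{-N^2\phi(nt)}\leq10ne^{-N^2}$, and $|\dot y|\leq CN^3$.
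\end{proof}

\subsection{Lowering the Degree}

The functions $\lambda,\mu,g$ oscillate too fast to be used as analytic data. We make the controller generate two fast clocks, and express these functions as polynomials of low degree in the clocks.

Let $\ell$ be the least odd integer above $N^{5/6}$. Extend $\lambda,\mu,g$ by zero to $[-1,0]$. Their $N$-th derivatives are bounded by $(CN^{9/4})^N$. By Jackson's theorem~\cite[Chapter~4]{Che}, a function $F$ on $[-1,1]$ is within $(C/k)^N\|F^{(N)}\|_\infty$ of a polynomial of degree $k$, whenever $k\geq2N$, with $C$ absolute. Chebyshev interpolation loses only a factor $O(\log k)$. Taking $k=\ell^3-1$, we compute in time $N^{O(1)}$ rational polynomials within $N^{-N/5}$ of $\lambda,\mu,g$. Their Chebyshev coefficients are $N^{O(1)}$.

Let $\Ch_k$ be the Chebyshev polynomials. For $0<i<\ell$ and $j\geq1$,
$$\Ch_{j\ell+i}=2\,\Ch_i\cdot(\Ch_j\circ\Ch_\ell)-\Ch_{j\ell-i}.$$
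By induction, $\Ch_{j\ell+i}$ is a combination of products $\Ch_{i'}\cdot(\Ch_{j'}\circ\Ch_\ell)$ with $i'<\ell$ and $j'\leq j$. The absolute values of the coefficients sum to at most $2j+1$. Apply this twice. We obtain polynomials $\tilde\lambda,\tilde\mu,\tilde g$ in $(t,y_1,y_2)$, of degree less than $\ell$ in each variable and with coefficients $N^{O(\ell)}$. They are within $N^{-N/5}$ of $\lambda,\mu,g$ on the curve
\begin{equation}\label{clock}
y_1=\Ch_\ell(t),\qquad y_2=\Ch_\ell(\Ch_\ell(t)).
\end{equation}
This curve starts at the origin because $\ell$ is odd. By Markov's inequality, both coordinates have speed at most $\ell^4\leq N^4$.

Consider paths $(y,y_1,y_2)$ that start at the origin and whose coordinates have speed at most $N^4$. Let $\tilde J$ be the functional $J$ with $\tilde\lambda,\tilde\mu,\tilde g$ in place of $\lambda,\mu,g$, plus
$$\int_0^1\Big[\big(\dot y_1-\Ch_\ell'(t)\big)^2+\big(\dot y_2-\Ch_\ell'(y_1)\Ch_\ell'(t)\big)^2\Big]\dd t .$$
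If~\eqref{vector} has a solution, Lemma~\ref{gap} and the exact clocks~\eqref{clock} give a path with $\tilde J^{1/2}\leq CN^{-N/5}$.

Now take any path. On its range, all the polynomials above have size and Lipschitz constant $N^{O(\ell)}$. Integrating the first clock term gives $|y_1-\Ch_\ell|\leq\tilde J^{1/2}$. Integrating the second then gives $|y_2-\Ch_\ell\circ\Ch_\ell|\leq N^{O(\ell)}\tilde J^{1/2}$. There is no Gronwall factor, since the clock equations are triangular. By the triangle inequality in $L^2$,
\begin{equation}\label{sound}
J(y)^{1/2}\leq E_0\big(\tilde J^{1/2}+N^{-N/5}\big),\qquad\text{with }E_0=N^{O(\ell)} .
\end{equation}

\subsection{Proof of Theorem~\ref{lower}}

Take the state $(x_1,x_2,x_3,\xi)\in\Rr^3\times\Rr^m$ and $u\in[-1,1]^3$. Write $(y,y_1,y_2):=100N^4(x_1,x_2,x_3)$, and let
$$\dot x_i=u_i/100,\qquad\dot\xi=\tilde g(t,y_1,y_2)\,y/E_1,\qquad M=|E_1\xi-Y/Q|^2/E_2 .$$
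Let $E_2L$ be the sum of the four squares integrated in $\tilde J$, with $(\dot y,\dot y_1,\dot y_2)=N^4u$. The cost of a control is then $\tilde J/E_2$.

The data are polynomials of degree $O(\ell)$. Choose $E_1$, and then $E_2$, as sufficiently large fixed powers of $N^\ell$, so that the problem belongs to $\cC^\omega$. It is control-affine, and $\nabla_u^2L=\rho I$ with $\rho=2N^8/E_2$. Any additional control $u_i$ is given the cost $\rho u_i^2/2$. Set
$$\e:=(16nmQE_0)^{-2}/E_2 .$$
Since $N^\ell=2^{o(N)}$, we have $1/\rho=2^{o(N)}$ and $1/\e=2^{o(N)}A^{2/m}$. Also $\ell\log N\leq\log(1/\e)\leq CN$, which gives the stated degree bound.

Note that $N^{-N/5}$ is smaller than $2^{-CN}$ for every fixed $C$, when $N$ is large. So if~\eqref{vector} has a solution, the value is at most $\e$. By~\eqref{sound} and Lemma~\ref{gap}, every control of cost at most $4\e$ yields a solution of~\eqref{vector}. An $\e$-approximation of the value therefore decides~\eqref{vector}. So does an $\e$-optimal control, by reading the signs of $y$ and testing them.

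We may assume $\gamma<m/2$. Evaluating the data takes time $N^{O(1)}$. An algorithm running in time $O(\rho^{-a}\e^{-m/2+\gamma})$ would thus solve Subset Sum in time $2^{o(N)}A^{1-2\gamma/m}$. This is $O(A^{1-\gamma/m}2^{\gamma'n})$ for every $\gamma'>0$, which contradicts~\cite{ABHS}.

For $\cC^s$, omit the two clocks and their controls, and use $J$ itself. The derivatives of $\lambda,\mu,g$ up to order $s$ are $N^{O(1)}$. So we can take $E_0=1$ and $E_1,E_2=N^{O(1)}$, and the same argument applies with $d=m+1$.\qed

\section*{Conclusion}

Under SETH, and for a fixed number $p\geq3$ of controls, the running-time exponent of global optimal control is $d/2+O(1)$ for every class from twice differentiable to analytic data. Over the same range, the sample complexity falls from $\e^{-d/2-O(1)}$ to a power of $\log(1/\e)$. The optimal exponent is reached by a method in the spirit of~\cite{BCRB}, applied to the Moreau envelope of the value function.

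The result is asymptotic. Its constants grow quickly with $d$, and we have not optimized the additive term $9$, so the time bound improves on grid methods only in high dimension. The second-order estimate of Theorem~\ref{order2} holds in every dimension. The algorithm treats one initial state at a time. We leave open the exact additive constant, the uniform approximation of the whole value function at the same cost, and the exponent for problems with state constraints.

\begin{thebibliography}{99}
\small
\bibitem{ABHS} A.~Abboud, K.~Bringmann, D.~Hermelin and D.~Shabtay, \emph{SETH-based lower bounds for Subset Sum and Bicriteria Path}, ACM Trans. Algorithms 18 (2022).
\bibitem{AGL} M.~Akian, S.~Gaubert and A.~Lakhoua, \emph{The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis}, SIAM J. Control Optim. 47 (2008).
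\bibitem{AGL2} M.~Akian, S.~Gaubert and S.~Liu, \emph{An adaptive multi-level max-plus method for deterministic optimal control problems}, arXiv:2304.10342.
\bibitem{AM} A.~Alla and F.~Mayer, \emph{Linear error bounds for HJB equations in finite horizon control problems}, arXiv:2602.15215.
\bibitem{BR} F.~Bach and A.~Rudi, \emph{Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials}, SIAM J. Optim. 33 (2023).
\bibitem{Ber} P.~Bernard, \emph{Existence of $C^{1,1}$ critical sub-solutions of the Hamilton-Jacobi equation on compact manifolds}, Ann. Sci. \'Ecole Norm. Sup. 40 (2007).
\bibitem{BCRB} E.~Berthier, J.~Carpentier, A.~Rudi and F.~Bach, \emph{Infinite-dimensional sums-of-squares for optimal control}, arXiv:2110.07396.
\bibitem{Che} E.~W.~Cheney, \emph{Introduction to Approximation Theory}, McGraw-Hill, 1966.
\bibitem{CT} C.-S.~Chow and J.~N.~Tsitsiklis, \emph{The complexity of dynamic programming}, J. Complexity 5 (1989).
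\bibitem{CL} M.~G.~Crandall and P.-L.~Lions, \emph{Two approximations of solutions of Hamilton-Jacobi equations}, Math. Comp. 43 (1984).
\bibitem{FM} W.~H.~Fleming and W.~M.~McEneaney, \emph{A max-plus-based algorithm for a Hamilton-Jacobi-Bellman equation of nonlinear filtering}, SIAM J. Control Optim. 38 (2000).
\bibitem{FN} J.~de Frutos and J.~Novo, \emph{Optimal bounds for numerical approximations of finite horizon problems based on dynamic programming approach}, arXiv:2602.16574.
\bibitem{GMQ} S.~Gaubert, W.~McEneaney and Z.~Qu, \emph{Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms}, arXiv:1109.5241.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{IP} R.~Impagliazzo and R.~Paturi, \emph{On the complexity of $k$-SAT}, J. Comput. System Sci. 62 (2001).
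\bibitem{Jag} M.~Jaggi, \emph{Revisiting Frank-Wolfe: projection-free sparse convex optimization}, ICML, 2013.
\bibitem{KLOS} J.~Kelner, Y.~T.~Lee, L.~Orecchia and A.~Sidford, \emph{An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations}, SODA, 2014.
\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, \emph{A remark on regularization in Hilbert spaces}, Israel J. Math. 55 (1986).
\bibitem{LHPT} J.-B.~Lasserre, D.~Henrion, C.~Prieur and E.~Tr\'elat, \emph{Nonlinear optimal control via occupation measures and LMI-relaxations}, SIAM J. Control Optim. 47 (2008).
\bibitem{LS} M.~Laurent and L.~Slot, \emph{An effective version of Schm\"udgen's Positivstellensatz for the hypercube}, Optim. Lett. 17 (2023).
\bibitem{Nes} Y.~Nesterov, \emph{Smoothing technique and its applications in semidefinite optimization}, Math. Program. 110 (2007).
\bibitem{Nov} E.~Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Springer, 1988.
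\bibitem{PT} C.~H.~Papadimitriou and J.~N.~Tsitsiklis, \emph{Intractable problems in control theory}, SIAM J. Control Optim. 24 (1986).
\bibitem{Ren} J.~Renegar, \emph{On the computational complexity of approximating solutions for real algebraic formulae}, SIAM J. Comput. 21 (1992).
\bibitem{RMB} A.~Rudi, U.~Marteau-Ferey and F.~Bach, \emph{Finding global minima via kernel approximations}, arXiv:2012.11978.
\bibitem{STL} C.~Schlosser, M.~Tacchi and A.~Lazarev, \emph{Convergence rates for the moment-SoS hierarchy}, arXiv:2402.00436.
\bibitem{She} J.~Sherman, \emph{Nearly maximum flows in nearly linear time}, FOCS, 2013.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{control}}

We first show that the future of a problem can be replaced by a single quadratic cost.

\begin{lemma}\label{waypoint}
In the normalized setting of Section~\ref{moreau}, one can compute at cost $\tO(r^{d+14})$ a point $a$, with $|a|\leq2$, that has the following property. If a control on $[0,t_*]$ is $\sigma$-optimal for the terminal cost $\frac12|x(t_*)-a|^2$, then
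$$\int_0^{t_*}L\dd t+V^*(t_*,x(t_*))\leq V^*(0,0)+\sigma+C\delta^2\log r .$$
\end{lemma}

\begin{proof}
Let $V:=V^*(t_*,\cdot)$, $v^*:=V^*(0,0)$, and
$$F(q):=V^\sharp(q)+\inf_{u(\cdot)}\Big[\int_0^{t_*}L\dd t+\tfrac12|x(t_*)-q|^2\Big]-v^* .$$
Exchanging infima gives $v(\psi)=v^*+\min(F+\psi)$. In particular $\min F=0$. The function $F$ is $2$-semiconcave and coercive. Since $V^\sharp\geq V$ and $|x(t_*)|\leq1$, (N1) shows that $F\geq1/4$ outside the ball $X_0:=\{|q|\leq2\}$. As $V(x)\leq V^\sharp(a)+\frac12|x-a|^2$, it suffices to find $a\in X_0$ with $F(a)\leq C\delta^2\log r$.

Let $\Delta=C\delta^2$ be the accuracy of Proposition~\ref{solver}. Put $A:=4\Delta\log_2r$ and $\rho_j:=2^{-j-1}$. We construct sets $X_j\subset X_0$, of diameter $O(\rho_j)$, that contain a point where $F\leq2j\Delta$.

Given $X_{j-1}$, cover it by $O(1)$ balls of radius $\rho_j$ with centers $a\in X_0$. For each center, let $\psi_a$ be the periodic extension of $-A\zeta((q-a)/\rho_j)$. We continue as long as these functions have $c_0$-Lipschitz gradient. So the last stage has $\rho_j^2\asymp A$, and $j\leq\log_2r$ for large $r$.

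Compute each $v(\psi_a)$ within $\Delta$, and let $a_j$ give the least computed value. Then
$$\min(F+\psi_{a_j})\leq2(j-1)\Delta-A+2\Delta<0 .$$
A minimizer $q$ therefore satisfies $\psi_{a_j}(q)<0$ and $F(q)\leq2j\Delta<1/4$. The second inequality gives $q\in X_0$. The first then gives $|q-a_j|\leq2\rho_j$, because the other periodic copies of the bump miss $X_0$. So we may take $X_j:=\{q\in X_0:|q-a_j|\leq2\rho_j\}$.

At the last stage, semiconcavity and $F\geq0$ give
\[F(a_j)\leq F(a_j)+F(2q-a_j)\leq2F(q)+2|a_j-q|^2\leq C\delta^2\log r .\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{control}]
Let $I:=d+16$ and $m:=\lceil\e^{-1/I}\rceil$. We use a recursion of fixed depth $I$. A problem at level $i$ has unit horizon and is regular with a constant $B_i$. Level $0$ is the given problem. Let $E_i$ be the worst suboptimality of the controls returned at level $i$.

\emph{Levels $i<I$.} Split the horizon into $m$ equal intervals, and treat them from left to right. At the start $\bar t$ of an interval, compute the current state within $\e/m$ by Euler's method, and call the result $\bar x$. Apply Lemma~\ref{waypoint} to the remaining problem started at $(\bar t,\bar x)$, with $t_*=1/m$ and error $\e/m$. For this we can take a multiple $r$ of $2m$ with $r=\tO((m/\e)^{1/2})$. After undoing the normalization, we obtain a terminal cost $M'(x)=C|x-a|^2$ for this interval, with $|a-\bar x|\leq2$.

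Rescale the problem on this interval by $t=\bar t+t'/m$ and $x=\bar x+x'/m$, and multiply its total cost by $m$. Its dynamics and running cost are $f$ and $L$ evaluated at $(t,x,u)$. Up to a constant, its terminal cost is $m(M'(\bar x+x'/m)-M'(\bar x))$. This is a convex quadratic with bounded coefficients, and we multiply it by $\zeta(x')$. The result is a regular problem whose constant $B_{i+1}$ depends only on $d$ and $B_i$. Solve it at level $i+1$, and append the control obtained.

By Lemma~\ref{waypoint}, the sum of the accumulated cost and the current value function increases by at most $E_{i+1}/m+C\e/m$ over each interval. This includes the error on $\bar x$, because costs and value functions are Lipschitz in the state. Summing over the intervals gives $E_i\leq E_{i+1}+C\e$.

\emph{Level $I$.} The dynamics and running cost are now $Bm^{-I}$-Lipschitz in time and state, and $m^{-I}\leq\e$. Freezing them at the initial point changes each cost by $O(\e)$. The frozen problem is to minimize a convex quadratic, with bounded coefficients, over the convex hull of the vectors $(L,f)(u)$. Its linear minimization oracle is the Hamiltonian oracle. So $O(1/\e)$ Frank-Wolfe iterations give an $\e$-optimal convex combination of $O(1/\e)$ such vectors~\cite{Jag}. Apply the corresponding controls in turn, for durations equal to their weights. This gives $E_I\leq C\e$, and hence $E_0\leq C\e$, since $I$ is fixed.

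\emph{Cost.} There are $O(m^I)=O(1/\e)$ calls to Lemma~\ref{waypoint}, each of cost $\tO((m/\e)^{d/2+7})$. The control has $O(\e^{-2})$ pieces, so the Euler and Frank-Wolfe steps are negligible. As $(d/2+7)/I<1/2$, the total is $O(\e^{-d/2-17/2})$. Replacing $\e$ by $\e/C$ ends the proof.
\end{proof}

\end{document}
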